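# A short convergence proof and a corrected convergence criterion for the minimum residual modified HSS iteration method

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the minimum residual modified Hermitian and skew-Hermitian splitting (MRMHSS) iteration method for complex symmetric linear systems with positive definite real part and positive semi-definite imaginary part. The convergence theorem of Zhang, Yang and Wu gives a residual bound and asserts that the method converges for every initial guess if and only if the origin is not common to two fields of values. We derive the bound and the "if" part in a few lines from the Pythagorean identity. The "only if" part is false, as a $2\times2$ example shows. The same identity gives the correct criterion: the method converges for every initial guess if and only if the two associated quadratic forms have no common nonzero root.

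**Keywords** Complex symmetric matrix · MRMHSS iteration method · Minimum residual technique · Field of values · Convergence property

**Mathematics Subject Classification (2010)** 65F10 · 15A60

## 1 Introduction

Let a system of linear equations

$$A\mathbf x=\mathbf b,\qquad A=W+\iota T\in\mathbb C^{n\times n},\qquad \iota=\sqrt{-1}, \tag{1}$$

be given, where $W$ and $T$ are real symmetric, $W$ is positive definite and $T$ is positive semi-definite. These assumptions are kept throughout, and $\alpha>0$ is a fixed parameter. The matrix $A$ is nonsingular because its Hermitian part is $W$.

Bai, Benzi and Chen [1] adapted the Hermitian and skew-Hermitian splitting (HSS) method [2] to (1). Their modified HSS (MHSS) method solves alternately with $\alpha I+W$ and $\alpha I+T$. Yang, Cao and Wu [7] added residual-minimizing step lengths to HSS, which gave the MRHSS method. Zhang, Yang and Wu [8] did the same for MHSS and obtained the MRMHSS method.

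The convergence of MRMHSS depends on the nonsingular matrices

$$G_1=A(\alpha I+W)^{-1},\qquad G_2=A(\alpha I+T)^{-1}.$$

Write $\mathcal F(G_j)$ for the field of values of $G_j$, write $\delta_j$ for its distance from the origin, and set

$$q_j=\sqrt{1-\delta_j^2/\|G_j\|^2}\in[0,1],\qquad j=1,2 .$$

The main theorem of [8], its Theorem 2, concerns the condition

$$0\notin\mathcal F(G_1)\cap\mathcal F(G_2) \tag{2}$$

and makes three assertions:

- **(A)** Under (2), the residuals satisfy $\|\mathbf r^{(k+1)}\|\le q_1q_2\|\mathbf r^{(k)}\|$.
- **(B)** Under (2), the method converges for every initial guess.
- **(C)** If the method converges for every initial guess, then (2) holds.

*Assertion (C) is false, so the theorem cannot be proved as printed.* We prove (A) and (B) in full, refute (C), and prove the necessary and sufficient condition that should replace (2). All the positive results follow from one identity. The expansions into Hermitian and skew-Hermitian parts and the separate monotonicity discussion of [8] are not needed, and no result of [8] is used.

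The estimate for a single half step is classical. It goes back to Eisenstat, Elman and Schultz [4], and Greenbaum [6, Section 2.2] gives it in field-of-values form, with the exact convergence criterion for a single matrix. Our proof of (A) and (B) is that argument applied twice, and we claim no new idea for it. Beik, Benzi and Najafi-Kalyani [3, Remarks 2.1 and 2.9] make the same calculation for two splittings of a real matrix. They also note that both half steps may stall when the analogue of (2) fails. Describing stagnation by the simultaneous vanishing of several quadratic forms is familiar from restarted GMRES; see Faber, Joubert, Knill and Manteuffel [5]. We are not aware of an earlier counterexample to (C), or of an earlier statement of the corrected criterion for MRMHSS.

We use the inner product $(\mathbf x,\mathbf y)=\mathbf y^*\mathbf x$, and $\|\cdot\|$ is the Euclidean norm or the matrix norm it induces. Thus $\mathcal F(G)=\{(G\mathbf y,\mathbf y):\|\mathbf y\|=1\}$, which is a compact set. Section 2 writes the method as a composition of two maps. Section 3 proves the convergence theorem, Section 4 gives the counterexamples, and Section 5 concludes.

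## 2 The MRMHSS iteration method

**Method 1** (The MRMHSS iteration method [8]) Choose $\mathbf x^{(0)}\in\mathbb C^n$, and write $\mathbf r^{(s)}=\mathbf b-A\mathbf x^{(s)}$. For $k=0,1,2,\dots$, set

$$\mathbf x^{(k+\frac12)}=\mathbf x^{(k)}+\lambda_k(\alpha I+W)^{-1}\mathbf r^{(k)},\qquad \lambda_k=\frac{(\mathbf r^{(k)},G_1\mathbf r^{(k)})}{\|G_1\mathbf r^{(k)}\|^2},$$

$$\mathbf x^{(k+1)}=\mathbf x^{(k+\frac12)}-\iota\theta_k(\alpha I+T)^{-1}\mathbf r^{(k+\frac12)},\qquad \theta_k=\iota\,\frac{(\mathbf r^{(k+\frac12)},G_2\mathbf r^{(k+\frac12)})}{\|G_2\mathbf r^{(k+\frac12)}\|^2}.$$

If a residual vanishes, all later iterates equal the solution just found.

For $j=1,2$, define $\Phi_j(\mathbf 0)=\mathbf 0$ and

$$\Phi_j(\mathbf r)=\mathbf r-\frac{(\mathbf r,G_j\mathbf r)}{\|G_j\mathbf r\|^2}\,G_j\mathbf r,\qquad \mathbf r\ne\mathbf 0. \tag{3}$$

Since $\iota^2=-1$, the two half steps give $\mathbf r^{(k+\frac12)}=\Phi_1(\mathbf r^{(k)})$ and $\mathbf r^{(k+1)}=\Phi_2(\mathbf r^{(k+\frac12)})$. Hence

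$$\mathbf r^{(k+1)}=\Phi(\mathbf r^{(k)}),\qquad \Phi=\Phi_2\circ\Phi_1 .$$

The method converges, that is, $\mathbf x^{(k)}\to A^{-1}\mathbf b$, exactly when $\mathbf r^{(k)}\to\mathbf 0$.

## 3 The convergence property of the MRMHSS iteration method

The term subtracted in (3) is the orthogonal projection of $\mathbf r$ onto the line spanned by $G_j\mathbf r$. Pythagoras' theorem therefore gives

$$\|\Phi_j(\mathbf r)\|^2=\|\mathbf r\|^2-\frac{|(G_j\mathbf r,\mathbf r)|^2}{\|G_j\mathbf r\|^2},\qquad \mathbf r\neq\mathbf 0. \tag{4}$$

**Theorem 1** *Apply Method 1 to the system (1), with $\alpha>0$.*

(i) *For every initial guess and every $k\ge0$,*

$$\|\mathbf r^{(k+1)}\|\le q_1q_2\,\|\mathbf r^{(k)}\|. \tag{5}$$

*Moreover, $q_1q_2<1$ if and only if (2) holds. In particular, (2) implies convergence for every initial guess.*

(ii) *The method converges for every initial guess if and only if*

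$$\text{no vector }\mathbf r\ne\mathbf 0\text{ satisfies }(G_1\mathbf r,\mathbf r)=(G_2\mathbf r,\mathbf r)=0. \tag{6}$$

*In that case there is a constant $\rho<1$, independent of $\mathbf x^{(0)}$ and $k$, such that $\|\mathbf r^{(k+1)}\|\le\rho\|\mathbf r^{(k)}\|$.*

*Proof* (i) Inserting $|(G_j\mathbf r,\mathbf r)|\ge\delta_j\|\mathbf r\|^2$ and $\|G_j\mathbf r\|\le\|G_j\|\,\|\mathbf r\|$ into (4) gives $\|\Phi_j(\mathbf r)\|\le q_j\|\mathbf r\|$, and (5) follows. Since $\mathcal F(G_j)$ is compact, $q_j<1$ exactly when $0\notin\mathcal F(G_j)$. So $q_1q_2<1$ is equivalent to (2).

(ii) By (3) and (4), $\Phi_j$ fixes $\mathbf r$ if $(G_j\mathbf r,\mathbf r)=0$, and strictly shortens it otherwise. If a vector $\mathbf r$ violates (6), both maps fix it, and the iteration never leaves $\mathbf x^{(0)}=A^{-1}(\mathbf b-\mathbf r)$, which is not the solution.

Suppose that (6) holds, and let $\mathbf r\neq\mathbf 0$. Either $\Phi_1$ shortens $\mathbf r$, or it fixes $\mathbf r$ and then $\Phi_2$ shortens it. Thus $\|\Phi(\mathbf r)\|<\|\mathbf r\|$. Each $\Phi_j$ is continuous, by (3) away from $\mathbf 0$ and by (4) at $\mathbf 0$. Hence $\rho=\max_{\|\mathbf r\|=1}\|\Phi(\mathbf r)\|$ exists and is less than $1$. As $\Phi(t\mathbf r)=t\,\Phi(\mathbf r)$ for $t>0$, we get $\|\Phi(\mathbf r)\|\le\rho\|\mathbf r\|$ for all $\mathbf r$. □

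**Remark 1** Part (i) contains (A) and (B). It also identifies what (2) characterizes, namely that the factor in (5) is less than one. Condition (2) fails as soon as each quadratic form has a nonzero root of its own, whereas the iteration stalls only at a *common* root. The argument for (C) in [8] overlooks this distinction.

**Remark 2** The proof uses only the nonsingularity of $A$, $G_1$ and $G_2$. It therefore applies to any iteration that alternates Euclidean minimum residual steps with two fixed nonsingular preconditioners, including MRHSS.

The following consequence gives a convenient way to check (6).

**Corollary 1** *If $\sigma G_1+\tau G_2$ has positive definite Hermitian part for some $\sigma,\tau\in\mathbb C$, then Method 1 converges for every initial guess.*

*Proof* A vector $\mathbf r\neq\mathbf 0$ violating (6) would satisfy $((\sigma G_1+\tau G_2)\mathbf r,\mathbf r)=0$, which is impossible. □

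## 4 Examples

All computations in this section are exact, and $\mathbf b$ is arbitrary.

**Example 1** (Assertion (C) is false) Take $\alpha=1$ and

$$W=\begin{bmatrix}35&12\\12&5\end{bmatrix},\qquad T=\begin{bmatrix}35&-12\\-12&5\end{bmatrix}.$$

Both matrices have leading principal minors $35$ and $31$, so they are positive definite. We have

$$A=(1+\iota)\begin{bmatrix}35&-12\iota\\-12\iota&5\end{bmatrix},\quad (I+W)^{-1}=\frac1{12}\begin{bmatrix}1&-2\\-2&6\end{bmatrix},\quad (I+T)^{-1}=\frac1{12}\begin{bmatrix}1&2\\2&6\end{bmatrix},$$

and hence

$$G_1=\frac{1+\iota}{12}\begin{bmatrix}35+24\iota&-70-72\iota\\-10-12\iota&30+24\iota\end{bmatrix},\qquad G_2=\frac{1+\iota}{12}\begin{bmatrix}35-24\iota&70-72\iota\\10-12\iota&30-24\iota\end{bmatrix}.$$

For $\mathbf u=(5-\iota,\ 2-\iota)^{\mathsf T}$ and $\mathbf v=(5+\iota,\ -2-\iota)^{\mathsf T}$,

$$(G_1\mathbf u,\mathbf u)=\tfrac{1+\iota}{12}\big[(5+\iota)(-13+11\iota)+(2+\iota)(22-32\iota)\big]=0,$$

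$$(G_2\mathbf v,\mathbf v)=\tfrac{1+\iota}{12}\big[(5-\iota)(-13-11\iota)+(-2+\iota)(-22-32\iota)\big]=0 .$$

So $0\in\mathcal F(G_1)\cap\mathcal F(G_2)$, and (2) fails. On the other hand,

$$G_2-\iota G_1=\frac16\begin{bmatrix}59&-2\iota\\-2\iota&54\end{bmatrix}$$

has the positive definite Hermitian part $\frac16\operatorname{diag}(59,54)$. By Corollary 1, the method converges for every initial guess.

**Example 2** (Condition (6) can fail) Take $\alpha=5$ and

$$W=\begin{bmatrix}23&30&10\\30&45&25\\10&25&30\end{bmatrix},\qquad T=\begin{bmatrix}23&30&-10\\30&45&-25\\-10&-25&30\end{bmatrix}.$$

Both matrices have leading principal minors $23$, $135$ and $175$, so they are positive definite. Put

$$\mathbf r=\begin{bmatrix}6\\0\\-\iota\end{bmatrix},\qquad \mathbf p_1=\begin{bmatrix}135-5\iota\\-96+8\iota\\30-10\iota\end{bmatrix},\qquad \mathbf p_2=\begin{bmatrix}135+5\iota\\-96-8\iota\\-30-10\iota\end{bmatrix}.$$

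Direct multiplication gives

$$(5I+W)\mathbf p_1=(5I+T)\mathbf p_2=200\,\mathbf r,\qquad \mathbf r^*A=(1+\iota)\,[\,148,\ \ 205,\ -30\iota\,].$$

Therefore $200\,(G_j\mathbf r,\mathbf r)=\mathbf r^*A\mathbf p_j=0$ for $j=1,2$, and the iteration stalls at $\mathbf x^{(0)}=A^{-1}(\mathbf b-\mathbf r)$. Thus (6) does not follow from the assumptions on $W$, $T$ and $\alpha$.

The other theorem of [8], its Theorem 1, states that the pair $(\lambda_k,\theta_k)$ minimizes $\|\mathbf r^{(k+1)}\|$ jointly over $\mathbb C^2$. We have not used this statement, and it is also false.

**Example 3** (The parameters need not be jointly optimal) Take $\alpha=1$, $W=I$, $T=\operatorname{diag}(0,1)$ and $\mathbf r^{(0)}=(1,1)^{\mathsf T}$. Then

$$G_1=\tfrac12\operatorname{diag}(1,\,1+\iota),\qquad G_2=\operatorname{diag}\big(1,\,\tfrac{1+\iota}2\big).$$

Method 1 gives $\lambda_0=\frac23(2-\iota)$ and $\mathbf r^{(\frac12)}=\frac13(1+\iota,\,-\iota)^{\mathsf T}$. This is not an eigenvector of $G_2$, so $\mathbf r^{(1)}\ne\mathbf 0$. The pair $(\lambda,\theta)=(2,\,1+\iota)$, however, produces the residual

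$$(I+\iota\theta G_2)(I-\lambda G_1)\mathbf r^{(0)}=(I+\iota\theta G_2)(0,\,-\iota)^{\mathsf T}=\mathbf 0 .$$

## 5 Conclusions

For the system (1) and any $\alpha>0$, the identity (4) gives both the residual bound of [8] and the sufficiency of the field-of-values condition (2). That condition is not necessary for convergence. The MRMHSS method converges for every initial guess precisely when $(G_1\mathbf r,\mathbf r)$ and $(G_2\mathbf r,\mathbf r)$ have no common nonzero root, and the residual norms then decrease at least geometrically.
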